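# PENEX vs. Cross-Entropy: A Tight Superpolynomial Separation for Neural Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential loss and cross-entropy are usually treated as interchangeable. Experiments with the penalized exponential loss (PENEX) suggest that neural networks are an exception. We prove that the choice between the two losses changes what a network can learn efficiently. We construct noiseless binary tasks in dimension $d$, labeled by small two-layer ReLU networks, on which layer-wise gradient descent on PENEX reaches vanishing error with polynomial width, time and data. With cross-entropy, label smoothing or the confidence penalty, *every* method that trains two-layer networks on noisy gradients stays at chance level unless it spends $d^{\Omega(\log d)}$ resources. This gap is the largest possible for polynomially bounded losses, it is never reversed, and it disappears when the features are fixed. For networks of any depth that add up local modules, the gap is nearly exponential. The cause is AdaBoost's reweighting: once a network has learned a *sum* of weak rules, the exponential loss weights the data by their *product*.

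## 1 Introduction

Classifiers are trained on a surrogate for their error. For neural networks the surrogate is nearly always cross-entropy (CE), while boosting is built on the exponential loss. Theory has found little to choose between them. Both are Fisher consistent, and the boosting algorithms they induce behave alike (Friedman et al., 2000; Collins et al., 2002). On separable data, they lead gradient descent to the same margin problem, both for linear models (Soudry et al., 2018) and for homogeneous networks (Lyu and Li, 2020).

Kladny, Schölkopf and Muehlebach (2025) recently introduced PENEX, a form of the exponential loss that is suited to gradient-based training. They measured a wider advantage over CE than is known from boosting, and they left open why neural networks should be special in this respect.

We show that neural networks are provably special. A network has to find its features, and its only guide is the gradient. In the CE gradient, the labels enter only through their correlations with individual neurons and their derivatives, whatever the rest of the network has learned. In the PENEX gradient, these correlations are weighted by the exponential of the whole network. Such a weight can be a function that no small two-layer network expresses, and it can expose features that are otherwise invisible.

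Our contributions are the following:

- We construct tasks that small two-layer networks solve exactly (Prop. 2.1), but on which no efficient gradient method for CE beats random guessing (Thm. 2.1). The bound holds for every initialization, optimizer and schedule.
- We prove that PENEX solves the same tasks from a random initialization, using two gradient steps followed by a fit of the output layer (Thm. 2.2). To our knowledge, this is the first superpolynomial separation between the two losses for neural networks (Cor. 2.1).
- We determine how large the gap can be. It is at most polynomial for fixed features (Prop. 2.3). For two-layer networks it is one-sided, and $d^{\Theta(\log d)}$ is its exact order (Thm. 2.3).

**Overview.** Sec. 2 defines the setting. Sec. 2.1 presents the tasks and the lower bound, Sec. 2.2 the training procedure, and Sec. 2.3 the limits of the gap. Related work follows in Sec. 3, limitations in Sec. 4 and the conclusion in Sec. 5. All proofs are in App. A.

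## 2 Separating PENEX from Cross-Entropy

Labels are $y\in\{\pm1\}$ and a model outputs logits $f=(f^{(+)},f^{(-)})$. With $g:=f^{(+)}-f^{(-)}$, its error is $\mathbb P(yg(x)\le0)$. For a fixed $\alpha>0$, the two losses are
$$
\ell_{\rm P}(f,y):=e^{-\alpha f^{(y)}}+\rho\sum_je^{f^{(j)}},\qquad 
\ell_{\rm CE}(f,y):=\log\sum_je^{f^{(j)}}-f^{(y)}.
$$
We take $\rho=\alpha/2$, the value that the rule of Kladny et al. selects at zero logits. Any other fixed $\rho$ only shifts the logits and rescales the loss.

We call a loss *label-linear* if $\ell(f,y)=\Phi(f)-\lambda f^{(y)}$ for a differentiable $\Phi$ and some $|\lambda|\le1$. Examples are CE, label smoothing, the confidence penalty and the squared loss on one-hot targets. For these losses,
$$
\nabla_\theta\,\mathbb E[\ell]=(\text{a term that does not involve the labels})-\tfrac\lambda2\,\mathbb E[\,y\,\nabla_\theta g(x)\,]. \tag{1}
$$

We consider two architectures. A *two-layer network* is
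$$
f^{(j)}(x)=c^{(j)}+\sum_r a_r^{(j)}\sigma(\langle w_r,x\rangle+b_r),
$$
where $\sigma$ is the ReLU and $\sigma'(s)=\mathbf 1[s>0]$. If the input is divided into blocks, a *modular network* is a sum of sub-networks of arbitrary depth, each of which ignores at least one block. Examples are late-fusion models, and convolutional networks with a linear head and sufficiently small receptive fields.

For lower bounds we use noisy gradients, following Abbe and Sandon (2020), and allow any update rule.

**Definition 2.1 (Gradient Method).** A gradient method of *size* $M$ runs for at most $M$ rounds. In each round it selects a network and receives the population gradient of the loss, plus independent Gaussian noise of standard deviation $1/M$ in each coordinate. Finally it outputs an arbitrary classifier. It knows the input distribution and may use randomness and unlimited computation. Two-layer networks must have at most $M$ neurons and parameters bounded by $M$ in absolute value. Modular networks must satisfy $\sup_x\|\nabla_\theta g(x)\|_2\le M$.

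This covers noisy gradient descent, momentum and Adam, with any initialization, weight decay, layer-wise schedule or restarts.

### 2.1 Theoretical Properties

Let $N\to\infty$ and let $k=k(N)$ be even, with $k\to\infty$ and $k=O(\log N)$. Put $P:=k^2+1$. The input consists of $k+1$ blocks,
$$
x=\big((p_0,z),(p_1,u_1),\dots,(p_k,u_k)\big)\in\mathbb R^d,\qquad d=2N(k+1).
$$
The *pointers* $p_l$ are uniform on $\{\pm e_1,\dots,\pm e_N\}$. The vectors $z$ and $u_l$ are uniform on $\{\pm1\}^N$. All are independent. We define $k$ weak rules, their sum and their product:
$$
h_l:=\langle p_l,u_l\rangle\in\{\pm1\},\qquad Q:=\sum_{l=1}^kh_l,\qquad \Pi:=\prod_{l=1}^kh_l .
$$
A task is specified by an unknown $v\in\{\pm1\}^N$. Let $Z:=\langle v,z\rangle$ and $C:=v_Iz_I$, where $I$ is the position of the nonzero entry of $p_0$. Let $[Z]$ be the residue of $Z$ modulo $P$ in $\{-\frac{P-1}2,\dots,\frac{P-1}2\}$. The label is
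$$
y:=\operatorname{sign}\big(Q+C\,\Pi-2[Z]\big). \tag{2}
$$
The argument is odd, so it never vanishes. The label is a square wave along the hidden direction $v$, with jumps that are slightly displaced by the weak rules. Representing it is not an obstacle:

**Proposition 2.1 (Realizability).** *For every $v$ there is a two-layer network with $O(d^2)$ neurons and parameters of size $O(d)$ such that $yg(x)\ge1$ for all inputs. Each of its neurons reads only one block.*

The proof is in App. A.1. The difficulty lies in finding $v$, and the next result shows where the labels hide it. We write $x_0:=1$, use $\circ$ for the entrywise product, and set $\mu:=Pe^{-(N-1)/P^2}$.

**Proposition 2.2 (Label Decomposition).** *Define $R_v$ by*
$$
y=\frac QP+\frac{C\,\Pi}P+R_v(x). \tag{3}
$$

*(a) If all inputs other than $z$ are fixed, then $R_v=\phi(v\circ z)$ for a function $\phi$ that does not depend on $v$ and whose Fourier coefficients are at most $\mu$ in absolute value. Consequently, for every function $G$ and uniformly random $v$,*
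$$
\mathbb E_v\big(\mathbb E_x[R_vG]\big)^2\le\mu^2\,\mathbb E_x[G^2].
$$

*(b) For every halfspace indicator $H=\mathbf 1[\langle w,x\rangle+b>0]$ and every $0\le i\le d$,*
$$
\big|\mathbb E[C\,\Pi\,x_iH]\big|\le d\,N^{-k/2}.
$$
*Moreover, $\mathbb E[C\,\Pi\,G]=0$ whenever $G$ ignores a block.*

We prove this in App. A.2. The first term of (3) is easy to learn but says nothing about $v$. The third is almost orthogonal to any function chosen without knowledge of $v$. The second depends on $v$ in the simplest possible way, but the factor $\Pi$ masks it from every neuron. By (1), a label-linear loss therefore has nothing to work with.

**Theorem 2.1 (Failure of Cross-Entropy).** *Let $v$ be uniformly random. For any label-linear loss, every gradient method of size $M$ has expected error at least $\frac12-o(1)$ if*

*(a) it uses two-layer networks and $M\le N^{k/7}$, or*

*(b) it uses modular networks and $M\le\exp\big(N/(3P^2)\big)$.*

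The proof is in App. A.3.

### 2.2 Training with PENEX

Suppose that a network has learned only the easy term, so that $f^{(j)}=jtQ$ for some $t>0$. Under PENEX, the label then enters the gradient with the weight $\cosh(\alpha tQ)$. The $h_l$ are independent signs and $k$ is even, so
$$
\mathbb E\big[\Pi\cosh(\alpha tQ)\big]=\sinh^k(\alpha t). \tag{4}
$$
For constant $t$ this is at least inverse polynomial in $d$. The weight thus cancels the mask $\Pi$, and the next gradient points along $v$. Alg. 1 turns this observation into a training procedure.

> **Algorithm 1: Layer-Wise PENEX Training**
>
> **Input:** $n$ training examples; width $2m$; bias range $B$; step sizes $\eta_1,\eta_2,\eta_3$; horizon $T$.
>
> **Initialization:** For $r\le m$, draw $w_r$ uniformly from $\{\pm1\}^d$ and $b_r$ uniformly from $[-B,B]$. Create two neurons $(r,s)$, $s=\pm1$, with these parameters and output weights $a^{(j)}_{r,s}=js$. Set $c^{(j)}=0$, so that $f\equiv0$.
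>
> 1. Take one gradient step of size $\eta_1$ on the output layer.
> 2. Take one gradient step of size $\eta_2$ on the hidden weights $w$.
> 3. Reset the output layer to zero and train it for $T$ gradient steps of size $\eta_3$.

In the *modular variant*, a fair coin decides for each $r$ whether its neurons are connected to block $0$ only or to blocks $1,\dots,k$ only.

**Theorem 2.2 (Success of PENEX).** *Let $t\in(0,1]$ satisfy $t^{-k}\le\operatorname{poly}(d)$, for example $t=1$. There are $m,B,T,n_0,1/\tau\le\operatorname{poly}(d)$ and step sizes, none of which depend on $v$, with the following property. Run Alg. 1 or its modular variant on $n\ge n_0$ examples, or on the population. Allow every gradient coordinate to be perturbed arbitrarily by at most $\tau$. Then, for every $v$, with probability $1-o(1)$, Step 1 produces the logits $jtQ+o(1)$, and the final network has test error*
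$$
O\big(k^{-1/(1+\alpha)}\big)=o(1).
$$
*Its training cross-entropy obeys the same bound.*

The proof is in App. A.4. Since PENEX drives the cross-entropy itself to zero, Thm. 2.1 reflects a weakness of the CE gradient and not of the CE minimizer.

With high probability, Gaussian noise of standard deviation $\tau/d$ is an admissible perturbation. Alg. 1 is therefore a gradient method of polynomial size. Choosing $k=\Theta(\log N)$ and $t=1$ gives our main result.

**Corollary 2.1 (Separation).** *On the tasks (2), a PENEX gradient method of size $\operatorname{poly}(d)$ reaches error $o(1)$, with two-layer networks and also with modular networks. With a label-linear loss, reaching expected error $0.49$ requires size $d^{\Omega(\log d)}$ for two-layer networks, and size $\exp(\Omega(d/\log^5d))$ for modular networks of any depth.*

The separation does not depend on overconfident logits in Step 1. Take $t=1/((1+\alpha)P)$. After PENEX's rescaling of the logits by $1+\alpha$, the predicted mean label is $\tanh(Q/P)$, which matches the easy term of (3) to first order. This $t$ is admissible for $k=\Theta(\log d/\log\log d)$, and the gap for two-layer networks is still $d^{\Omega(\log d/\log\log d)}$.

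### 2.3 Size of the Gap

Let $\beta:=\alpha/(1+\alpha)$ and $\ell_*:=\min_s(e^{-\alpha s}+\rho e^s)$, the infimum of $\ell_{\rm P}$. This minimum is proportional to $\rho^\beta$. Writing $\ell_{\rm P}=e^{-\alpha f^{(y)}}+\rho e^{\ell_{\rm CE}}e^{f^{(y)}}$ therefore gives
$$
\ell_{\rm P}\ge\ell_*e^{\beta\ell_{\rm CE}},\qquad\text{and so}\qquad 
\log2\cdot\mathbf 1[yg\le0]\le\ell_{\rm CE}\le\frac{\ell_{\rm P}-\ell_*}{\beta\ell_*}. \tag{5}
$$
This is a pointwise form of the argument behind the margin bound of Kladny et al. It rules out a separation of our kind when the features are fixed.

**Proposition 2.3 (Fixed Features).** *Let $f=A\varphi(x)$ with $\|\varphi\|_2\le M$. Suppose that some $A$ with $\|A\|_F\le M$ has $\mathbb E[\ell_{\rm P}]\le\ell_*+\delta$. Then averaged stochastic gradient descent on CE, run on $T$ examples, has expected cross-entropy at most $\delta/(\beta\ell_*)+M^2\sqrt{2/T}$.*

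When the features are learned, the gap goes in one direction only, and Cor. 2.1 attains its largest possible order.

**Theorem 2.3 (One-Sidedness and Tightness).** *Consider two-layer networks and a known input distribution on $\{-1,0,1\}^d$, with arbitrary labels.*

*(a) The gradient of any label-linear loss can be computed from one PENEX gradient at a network of twice the width. Errors grow by a factor of at most $1/\alpha$.*

*(b) Let a network have width and parameters bounded by an integer $M\ge\max(d,2)$, and let $\ell_{\rm P}\le M$ almost surely. For any constant $c$, its PENEX gradient can be computed to accuracy $M^{-c}$ from one CE gradient. The width, parameters and inverse accuracy needed for this CE gradient are $M^{O(\log M)}$.*

Proofs of both results are in App. A.5 and App. A.6.

## 3 Related Work

**Exponential Loss and Cross-Entropy.** Friedman et al. (2000) and Collins et al. (2002) treat the two losses in a common framework for additive models. Soudry et al. (2018) and Lyu and Li (2020) show that they share their asymptotic bias once the training set is separated. Beck et al. (2026) show that penalties on the logits change the bias of linear classifiers. These works ask which solution is selected, whereas we ask whether a solution is found. Label-linearity is the familiar property of losses with a canonical link (Reid and Williamson, 2010).

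**Limits of Gradient-Based Learning.** Periodic functions of a hidden direction are a standard hard case for gradient methods (Shamir, 2018). Our comparison with a label-blind trajectory follows Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022). The closest work is by Joshi et al. (2024), who show that the loss can change the query complexity of learning sparse functions. Their gains, like those from reusing batches (Dandi et al., 2024), come from nonlinear transformations of the label. A binary label has no useful transformations: for a known input distribution, every statistical query reduces to a correlational one (Bshouty and Feldman, 2002). Our separation has a different source, namely the interaction between the loss and the architecture.

**Feature Learning and Threshold Circuits.** Planting a low-degree clue next to a hard target goes back to Daniely and Malach (2020) and Malach et al. (2021). Taking one large hidden-layer step before a convex fit is also standard (Barak et al., 2022; Damian et al., 2022). What is new here is a clue that only one of two losses can see. The function $\Pi$ is the pattern matrix of parity (Sherstov, 2011). Prop. 2.2(b) uses the classical link between threshold gates and discrepancy (Hajnal et al., 1993; Nisan, 1993), and packing several integer linear forms into one is a standard device from the same literature.

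## 4 Discussion & Limitations

**What the Separation Explains.** We identify an advantage of the exponential loss that is absent for fixed features and superpolynomial for learned ones. The tasks are constructed for this purpose. We do not claim that the same mechanism causes the benchmark gains reported by Kladny et al.

**Depth.** Some restriction on the architecture is necessary in Thm. 2.1. With a second hidden layer and hand-picked weights, a network can compute $\Pi z_i$. Its CE gradient then reveals $\mathbb E[y\,\Pi z_i]\approx v_i/(NP)$. On our tasks, the exponential loss supplies this extra layer without any hand-picking.

**Training Model.** The positive result uses a layer-wise schedule. Whether simultaneous training with a constant step size succeeds remains open. The lower bound uses noisy population gradients and does not cover small batches in exact arithmetic. No bound for arbitrary update rules should be expected there, since precise small-batch gradients can reveal individual examples (Abbe et al., 2021).

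**Other Losses.** The signal (4) comes from the exponential factor and not from the penalty term of PENEX. Other losses that are not label-linear, such as the focal loss, fall outside Thm. 2.1 and may share the advantage.

## 5 Conclusion

We proved that the exponential loss lets neural networks learn tasks efficiently that cross-entropy does not, and we determined the size of this gap for two-layer networks. Exponential reweighting turns rules that a network has already learned into a signal for features that it has not yet found. The loss is therefore one of the factors that decide what an architecture can learn.

## A Proofs

### A.1 Proof for Prop. 2.1

The sum $Q$ is even and moves in steps of $2$, and $\Pi=(-1)^{(k-Q)/2}$. Hence $Q+C\Pi$ is a nondecreasing function of $Q$ for each fixed $C$. It follows that $y=\operatorname{sign}(Q-\vartheta(C,Z))$ for an odd integer $\vartheta(C,Z)$ with $|\vartheta|\le k+1$. Thus $g:=Q-\vartheta(C,Z)$ satisfies $yg\ge1$. On all inputs,
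$$
Q=\sum_{l=1}^k\sum_{i=1}^N\big(|p_{l,i}+u_{l,i}|-1\big),\qquad 
\vartheta(C,Z)=\sum_{i=1}^N|p_{0,i}|\,\vartheta(v_iz_i,Z).
$$
Each absolute value in the first sum takes two neurons. The $i$th term of the second sum is a function of the single integer $p_{0,i}+3z_i+9Z$, which ranges over an interval of length $O(N)$. Linear interpolation represents it with $O(N)$ neurons. All parameters are $O(d)$. ∎

### A.2 Proof for Prop. 2.2

**(a)** The integer $A:=Q+C\Pi$ is odd and $|A|\le P$. Exactly $(P+A)/2$ residues $s$ satisfy $2s<A$. The function $s\mapsto\operatorname{sign}(A-2[s])$ on $\mathbb Z_P$ therefore has mean $A/P$. Its discrete Fourier expansion gives
$$
R_v=\sum_{j=1}^{P-1}c_j(A)\,\omega^{jZ},\qquad \omega=e^{2\pi\mathrm i/P},\qquad |c_j(A)|\le1 .
$$
Fix all inputs except $z$ and put $\zeta=v\circ z$. Then $A$ depends only on $\zeta_I$, and $\omega^{jZ}=\prod_i\omega^{j\zeta_i}$. Every Fourier coefficient of the $j$th term thus factors over the coordinates of $\zeta$.

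Coordinate $I$ contributes a factor of modulus at most $1$. Each other coordinate contributes $|\cos(2\pi j/P)|$ or $|\sin(2\pi j/P)|$. Since $P$ is odd, it does not divide $4j$. So $2\pi j/P$ is at distance at least $\pi/(2P)$ from every multiple of $\pi/2$, and
$$
|\hat\phi(S)|\le P\cos^{N-1}\!\big(\tfrac\pi{2P}\big)\le\mu\qquad\text{for all }S\subseteq\{1,\dots,N\}.
$$
Next, $\mathbb E_z[\phi(v\circ z)G]=\sum_S\hat\phi(S)\hat G(S)\prod_{i\in S}v_i$. By Parseval's identity, its mean square over $v$ is at most $\mu^2\,\mathbb E_z[G^2]$. Jensen's inequality over the remaining inputs proves (a).

We record that the same expansion, applied to the indicator of one residue $s$, gives
$$
\mathbb P([Z]=s)\le1/P+\mu. \tag{6}
$$

**(b)** The function $C\Pi$ is a product of independent centered signs, one for each block. This proves the last claim.

For the first claim, fix block $0$ and write $p=(p_1,\dots,p_k)$ and $u=(u_1,\dots,u_k)$. For fixed $p$, the function $\Pi$ is, up to sign, the parity of the set $S_p$ of coordinates of $u$ that $p$ points to. The set $S_p$ is uniform over $N^k$ possibilities. By Cauchy–Schwarz and Parseval, any functions $G,G'$ satisfy
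$$
\big|\mathbb E[\Pi\,G(p)G'(u)]\big|\le\|G\|_2\big(\mathbb E_p\,\widehat{G'}(S_p)^2\big)^{1/2}\le N^{-k/2}\|G\|_2\|G'\|_2 . \tag{7}
$$

The halfspace has the form $H=\mathbf 1[U(p)>U'(u)]$. The functions $U$ and $U'$ take at most $2^d$ values together, so we may replace these values by their ranks, written with $d$ binary digits. Splitting by the first digit at which the ranks differ gives
$$
H=\sum_{j=0}^{d-1}\ \sum_{s\in\{0,1\}^j}G_s(p)\,G'_s(u).
$$
Here $G_s$ indicates that $U$ begins with $s1$, and $G_s'$ that $U'$ begins with $s0$. For fixed $j$, the $G_s$ have disjoint supports, and so do the $G'_s$. Hence $\sum_s\|G_s\|_2\|G'_s\|_2\le1$.

The factor $x_i$ is bounded by $1$ and can be absorbed into $G_s$ or $G'_s$. Applying (7) and summing over $j$ proves (b). ∎

### A.3 Proof for Thm. 2.1

Let $\mathbb P_v$ be the law of the method's random choices and received gradients on task $v$. Let $\mathbb P_0$ be the same law when $y$ is replaced by $Q/P$ in (1). The input distribution does not depend on $v$, so neither does $\mathbb P_0$. By (3), the two mean gradients at a network $\theta$ differ by
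$$
\Delta_v(\theta)=-\tfrac\lambda2\,\mathbb E\big[(C\Pi/P+R_v)\nabla_\theta g\big].
$$
Let $D:=\sup_\theta\mathbb E_v\|\Delta_v(\theta)\|_2^2$, where the supremum is over the admissible networks. The chain rule and the formula for the divergence between Gaussians give
$$
\mathbb E_v\,\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\frac{M^2}2\sum_{s\le M}\mathbb E_{\mathbb P_0}\mathbb E_v\|\Delta_v(\theta_s)\|_2^2\le M^3D .
$$

**Case (a).** There are $O(Md)$ parameters. Each coordinate of $\nabla_\theta g$ is a linear combination of functions $x_iH$, with coefficients of total absolute value at most $(d+1)M$. For the output weights, this uses $\sigma(s)=s\,\mathbf 1[s>0]$. Since $\mu^2\le N^{-k}$ for large $N$, Prop. 2.2 yields $D=O(d^5M^3N^{-k})$. Thus $M^3D=O(d^5N^{-k/7})\to0$.

**Case (b).** The gradient $\nabla_\theta g$ is a sum of functions that each ignore a block, so the term $C\Pi$ contributes nothing. Hence $D\le\mu^2M^2$, and $M^3D\le M^5\mu^2\to0$.

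In both cases, Pinsker's inequality shows that the total variation distance between $\mathbb P_0$ and $\mathbb P_v$, averaged over $v$, is $o(1)$. By (3), any classifier $h$ with values $\pm1$ has error
$$
\frac12-\frac12\mathbb E[yh]\ge\frac12-\frac{k+1}{2P}-\frac12\big|\mathbb E[R_vh]\big| .
$$
Under $\mathbb P_0$ the output $h$ is independent of $v$, so the last expectation has mean absolute value at most $\mu$. The expected error is therefore at least $\frac12-o(1)$ under $\mathbb P_0$, and hence also under $\mathbb P_v$. ∎

### A.4 Proof for Thm. 2.2

We call a quantity *negligible* if it is $d^{-\omega(1)}$. Both $\mu$ and $N^{-k/2}$ are negligible, while $e^{O(k)}$ and $\sinh^{-k}(\alpha t)$ are at most $\operatorname{poly}(d)$. All events below hold with probability $1-o(1)$, and $\hat{\mathbb E}$ denotes the training mean.

Set $\Lambda:=d^3$ and $B:=\Lambda(N+1)$. We choose an accuracy $\delta$, then $m$, then $T$, and finally $n_0$ and $\tau$. Each of $1/\delta,m,T,n_0,1/\tau$ is a sufficiently large polynomial in $d$, given the earlier choices.

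**Step 1 learns the sum of the weak rules.** Every input has exactly $(k+1)(N+1)$ nonzero coordinates. Let $Y$ be a sum of $(k+1)(N+1)-2$ independent signs, let $\epsilon_1,\epsilon_2$ be two further independent signs, and put
$$
\kappa(b):=\mathbb E[\epsilon_1\epsilon_2\,\sigma(\epsilon_1+\epsilon_2+Y+b)]=\tfrac14\,\mathbb E\,(2-|Y+b|)_+ .
$$
This function is supported in $[-d,d]$ and has integral $1$. Hence $\bar\kappa:=\mathbb E_b[\kappa(b)^2]\ge1/(4B^2)$.

Regard $Q(x)=\sum_{l\ge1,i}p_{l,i}u_{l,i}$ as a quadratic form on $\mathbb R^d$. Given the pointer positions, the nonzero coordinates of $x$ are independent signs. Evaluating one monomial of $Q$ at a time gives
$$
\mathbb E_x[Q(x)\sigma(\langle w,x\rangle+b)]=\frac{\kappa(b)}NQ(w),\qquad 
\mathbb E_w[Q(w)\sigma(\langle w,x\rangle+b)]=\kappa(b)Q(x). \tag{8}
$$

Write $\sigma_r(x):=\sigma(\langle w_r,x\rangle+b_r)$. By Prop. 2.2(b), $\mathbb E[C\Pi\sigma_r]$ is negligible. Flipping the signs of the weights on $z$ has the same effect on $\mathbb E[R_v\sigma_r]$ as flipping those of $v$. By Prop. 2.2(a), the mean square of $\mathbb E[R_v\sigma_r]$ over the initialization is thus at most $\mu^2(B+d)^2$. By Markov's inequality, all $m$ of these correlations are at most $\sqrt\mu$. So (3) and (8) give
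$$
\mathbb E[y\sigma_r]=\frac{\kappa(b_r)Q(w_r)}{NP}+\text{negligible}.
$$
We also have $|\mathbb E[y]|\le\mu$. By Hoeffding's inequality, the training means match these $m+1$ expectations to any prescribed inverse polynomial accuracy.

At $f=0$ we have $\partial\ell_{\rm P}/\partial f^{(j)}=-\alpha jy/2$. Step 1 therefore adds $\eta_1\alpha j\hat{\mathbb E}[y\sigma_r]/2$ to both weights $a^{(j)}_{r,\pm1}$, up to $\eta_1\tau$. Take
$$
\eta_1:=\frac{tNP}{\alpha m\bar\kappa},
$$
so that $m\eta_1$ is bounded by a polynomial that does not depend on $m$. The initial output weights cancel in pairs. Up to a uniform error of $\delta/2$, the new logits are
$$
jt\cdot\frac1{m\bar\kappa}\sum_{r=1}^m\kappa(b_r)Q(w_r)\sigma_r(x).
$$
By (8), this has mean $jtQ(x)$. Its summands are independent and polynomially bounded. Hoeffding's inequality and a union bound over at most $3^d$ inputs yield
$$
\sup_x|f^{(j)}(x)-jtQ(x)|\le\delta,\qquad |a^{(j)}_{r,s}-js|\le\frac{\operatorname{poly}(d)}m\le\delta. \tag{9}
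$$

**Step 2 finds the hidden direction.** Consider a neuron with $b_r>d$, which is active on every input. Its gradient is
$$
\nabla_{w_{r,s}}\hat{\mathbb E}[\ell_{\rm P}]=\hat{\mathbb E}\Big[\sum_ja_{r,s}^{(j)}\frac{\partial\ell_{\rm P}}{\partial f^{(j)}}\,x\Big].
$$
For $f^{(j)}=jtQ$ and $a_{r,s}^{(j)}=js$, the sum equals $s\varrho$, where
$$
\varrho:=-\alpha y\cosh(\alpha tQ)+\alpha\sinh(\alpha tQ)+\alpha\sinh(tQ).
$$
The logits are bounded by $k+1=O(\log d)$. So (9) changes each gradient coordinate by at most $\operatorname{poly}(d)\,\delta$, with a polynomial that does not depend on $m$ or $\delta$. Hoeffding's inequality applies to the $d$ fixed functions $\varrho x_i$. It remains to compute $\mathbb E[\varrho x]$, for which we insert (3):

- Any function of $Q$ is invariant under $x\mapsto-x$, and so is uncorrelated with $x$.
- The contribution of $R_v$ is negligible. Given the inputs other than $z$, it is a Fourier coefficient of $\phi$ times a factor of size at most $\alpha e^{\alpha k}$.
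- Let $\bar v\in\mathbb R^d$ equal $v$ on the coordinates of $z$ and zero elsewhere. Then $\mathbb E[C]=0$ and $\mathbb E[Cx]=\bar v/N$. Independence of the blocks and (4) give $\mathbb E[C\Pi\cosh(\alpha tQ)x]=\sinh^k(\alpha t)\,\bar v/N$.

Hence
$$
\mathbb E[\varrho x]=-\frac{\alpha\sinh^k(\alpha t)}{NP}\,\bar v+\text{negligible}.
$$
Take $\eta_2:=\Lambda NP/(\alpha\sinh^k(\alpha t))$, which is at most $\operatorname{poly}(d)$. For sufficiently small $\delta$, every neuron with $b_r>d$ then receives the weights
$$
w_r+s\Lambda\bar v+\xi_{r,s},\qquad\|\xi_{r,s}\|_1\le1. \tag{10}
$$
The weights of all other neurons remain polynomially bounded, because their gradients are.

**A good output layer now exists.** If $m\ge Bd$, then for every $i\in\{1,\dots,N\}$ some $r$ has $|b_r-\Lambda i|\le1$. By (10), its two neurons compute $\Lambda\sigma(i\pm Z)$ up to a uniform error of $d+2$.

Let $F(Z):=-\operatorname{sign}[Z]$, with $\operatorname{sign}0=0$. This function is odd and equals $-Z$ on $\{-1,0,1\}$. On the integers in $[-N,N]$, linear interpolation gives
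$$
F(Z)=-Z+\sum_{i=1}^{N-1}\gamma_i\big(\sigma(i-Z)-\sigma(i+Z)+2Z\big),\qquad|\gamma_i|\le4,
$$
because the bracket equals $\sigma(Z-i)-\sigma(-Z-i)$. Also, $2Z=\sigma(N+Z)-\sigma(N-Z)$. So $F$ is a combination of the functions $\sigma(i\pm Z)$ with coefficients of total absolute value at most $16N$. Some combination $\tilde F$ of the neurons therefore satisfies $\sup_x|\tilde F-F|\le16N(d+2)/\Lambda=O(1/d)$.

By (2), $y=F(Z)$ unless $|[Z]|\le k/2$. By (6), this exception has probability at most $2/k$, and so its training frequency is at most $3/k$.

Let $s_*$ attain the minimum that defines $\ell_*$, put $\gamma:=\log k/(1+\alpha)$, and let $a^*$ be the output layer with logits
$$
f^{(j)}=s_*-\tfrac\gamma2(1-j\tilde F).
$$
If $y=F(Z)$, its loss is $\ell_*+O(e^{-\gamma}+\gamma/d)$. Otherwise its loss is $O(e^{\alpha\gamma})$. Let $L(a)$ denote the training loss as a function of the output layer. Then
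$$
L(a^*)\le\ell_*+O\big(k^{-1/(1+\alpha)}\big),\qquad\|a^*\|_2\le\operatorname{poly}(d). \tag{11}
$$

**Step 3 matches this output layer.** The function $L$ is a positive combination of exponentials $e^{\langle\xi,a\rangle}$ with $\|\xi\|_2\le\Gamma$, for some $1\le\Gamma\le\operatorname{poly}(d)$. It is therefore convex and satisfies
$$
\|\nabla L\|\le\Gamma L,\qquad \nabla^2L\preceq\Gamma^2L\cdot\mathrm{Id},\qquad L(a+\Delta)\le e^{\Gamma\|\Delta\|}L(a).
$$
Put $L_0:=L(0)=1+\alpha$ and $\eta_3:=1/(6\Gamma^2L_0)$. Take $T\ge\|a^*\|$, and take $\tau$ so small that each gradient perturbation has norm at most $\varepsilon:=T^{-2}$.

Consider a step $a'=a+\Delta$ from a point with $L(a)\le2L_0$. Then $\|\Delta\|\le1/(2\Gamma)$, so the Hessian is at most $1/\eta_3$ along the step. This gives
$$
L(a')\le L(a)+\langle\nabla L(a),\Delta\rangle+\frac{\|\Delta\|^2}{2\eta_3}.
$$
Substituting the update shows that $L(a')\le L(a)+\eta_3\varepsilon^2/2$. Thus $L\le2L_0$ holds for all $T$ steps. Combining the same inequality with convexity gives
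$$
L(a')\le L(a^*)+\frac{\|a-a^*\|^2-\|a'-a^*\|^2}{2\eta_3}+\varepsilon\|a'-a^*\| .
$$
We sum over the steps and use $\|a'-a^*\|\le2T$. The last loss exceeds the average loss by at most $T\eta_3\varepsilon^2/2$, so
$$
L(a_T)\le L(a^*)+\frac{\|a^*\|^2}{2\eta_3T}+\frac3T .
$$
For polynomial $T$, the last two terms are at most $1/k$. By (11) and (5), the training cross-entropy and the training error are $O(k^{-1/(1+\alpha)})$.

Two-layer ReLU networks with $W$ parameters have VC dimension $O(W\log W)$ (Bartlett et al., 2019). For polynomial $n_0$, the test error therefore exceeds the training error by at most $1/k$.

**The modular variant.** For neurons on blocks $1,\dots,k$, the variable $Y$ has $k(N+1)-2$ terms. Neurons on block $0$ are uncorrelated with $Q$, and we set $\kappa=0$ for them. Then $\bar\kappa\ge1/(8B^2)$, and (9) follows as before. The rest of the proof is applied to the neurons on block $0$. ∎

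### A.5 Proof for Prop. 2.3

By (5), the given $A$ has expected cross-entropy at most $\delta/(\beta\ell_*)$. Cross-entropy is convex and $\sqrt2M$-Lipschitz in $A$. For a convex $G$-Lipschitz loss, averaged stochastic gradient descent from zero with step size $M/(G\sqrt T)$ comes within $MG/\sqrt T$, in expectation, of every point of norm at most $M$ (Shalev-Shwartz and Ben-David, 2014, Ch. 14). Setting $G=\sqrt2M$ gives the claim. ∎

### A.6 Proof for Thm. 2.3

Since the input distribution is known, terms that do not involve the labels can be computed exactly.

**(a)** Add a copy of every neuron with negated output weights, and set the output biases to zero. The new network has zero logits. Its PENEX gradient with respect to the original parameters is $-\alpha\,\mathbb E[\nabla_\theta f^{(y)}]$ plus a term without labels, where $f$ is the original network. The gradient of a label-linear loss at $f$ is $-\lambda\,\mathbb E[\nabla_\theta f^{(y)}]$ plus a term without labels.

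**(b)** Each coordinate of $\nabla_\theta f^{(j)}$ is a combination of functions $x_iH$ with coefficients of total absolute value at most $2M^2$. It therefore suffices to compute
$$
\mathbb E\big[\mathbf 1[y=j]\,e^{-\alpha f^{(j)}}x_iH\big] \tag{12}
$$
to accuracy $M^{-c'}$, for a sufficiently large constant $c'$. On the event $y=j$, the bound $\ell_{\rm P}\le M$ gives $|f^{(j)}|=O(\log M)$. We make two approximations, each of which changes (12) by at most $M^{-c'}/3$.

First, we round the hidden weights inside the exponential to multiples of $M^{-c''}$, for a large constant integer $c''$, and leave $H$ unchanged. The logits change by at most $M^{3-c''}$. Each neuron is now a function of an integer linear form with range $M^{O(1)}$.

Second, we replace the exponential by its Taylor polynomial of degree $J=O(\log M)$. The remainder at a point $s$ is at most $2^{-J}e^{2|s|}$.

Expanding this polynomial gives $M^{O(J)}$ terms, with coefficients of size $M^{O(J)}$. Each term is $H$ times a product of $x_i$ and at most $J$ neurons. Integer linear forms $U_0,\dots,U_J$ with values in $[-V,V]$ are determined by the single form $U:=\sum_l(2V+1)^lU_l$. Each product is thus a combination of $M^{O(J)}$ indicators $\mathbf 1[U=s]$, again with coefficients of size $M^{O(J)}$.

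For $H=\mathbf 1[\langle w,x\rangle+b>0]$ and $V':=3M^2>\sup_x|\langle w,x\rangle+b|$, we have
$$
\mathbf 1[U=s]\,H=\mathbf 1\big[V'(U-s)+\langle w,x\rangle+b>0\big]-\mathbf 1[U>s].
$$
So (12) is determined to the required accuracy by $M^{O(J)}$ correlations $\mathbb E[yH']$, each known to accuracy $M^{-O(J)}$, where the halfspaces $H'$ have parameters of size $M^{O(J)}$.

Finally, form a network with one neuron for each $H'$, with output weights $a^{(+)}=1$ and $a^{(-)}=0$. By (1), the derivative of its cross-entropy with respect to the bias of that neuron is $-\frac12\mathbb E[yH']$ plus a term without labels. One CE gradient therefore supplies all the correlations. ∎
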